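# Out-of-sample target shortfall of robust satisficing models for single machine scheduling with release time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust satisficing; Single machine scheduling; Random release time; Out-of-sample guarantee; Sample complexity

## Abstract

A robust satisficing model returns a job sequence and a fragility $\kappa$ at which the sequence meets a target on $M$ historical samples. We ask by how much this sequence can miss the target under the true distribution. We study the total completion time models of Zhang and Chen (2024), with $n$ jobs, box supports and the $\ell_1$ Wasserstein distance. The samples are i.i.d., and the jobs within a sample may be arbitrarily dependent. For $4\le\kappa\le n$ and every $M$, we determine the worst-case shortfall up to logarithmic factors. With deterministic release times it is $\kappa\Delta/\sqrt M$, where $\Delta$ is the total width of the processing time intervals. Random release times, with intervals of width at most $\delta$ inside a horizon of length $H$, add a second term. For $M\ge n$ this term is $\min\{n\delta\sqrt\kappa,\ (n\kappa\delta)^{3/4}H^{1/4}\}/\sqrt M$. With deterministic release times, it follows that a number of samples independent of $n$ yields an expected optimality gap of at most $\varepsilon n\Delta$. With random release times and small $\varepsilon$, every method needs $\Omega(n/\varepsilon^2)$ samples in the worst case to reach a gap of $\varepsilon n\delta$.

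## 1. Introduction

A job sequence must often be fixed before processing and release times are known, on the basis of a few historical records. There are $n!$ sequences, so one that performs well on the records may merely fit their noise.

Zhang and Chen (2024) address this difficulty with the robust satisficing framework of Long et al. (2023). The decision-maker sets a target $\tau$ for the expected total completion time. The model then finds a sequence of least fragility $\kappa$, meaning that under any distribution the target is exceeded by at most $\kappa$ times the Wasserstein distance to the data. Their experiments show good out-of-sample performance with 10 samples and up to 80 jobs, but they give no statistical guarantee.

In this paper, we ask what the reported fragility says about the true distribution. We call the true expected cost minus the target the *shortfall*. How large can the shortfall of a sequence with fragility $\kappa$ be?

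Let $\Delta$ be the total width of the processing time intervals and $\delta$ the largest width of a release time interval. Existing arguments give two answers. The first multiplies $\kappa$ by the Wasserstein distance between the true and the empirical distribution. That distance can remain of order $\Delta+n\delta$ until $M$ is exponential in $n$. The second takes a union bound over all sequences and gives a shortfall of order

$$(\kappa\Delta+n\delta)\sqrt{\frac{n\ln n}{M}}. \tag{1}$$

Neither answer shows any benefit from the data when there are fewer samples than jobs.

Our contributions are as follows.

- We construct a discounted cost that lies between the total completion time and its robust counterpart (Lemma 1). In this cost, the data of a job $t$ positions back enter a completion time with weight about $\min\{1,\kappa/t\}$.
- For deterministic release times, we bound the shortfall by $\kappa\Delta/\sqrt M$ times logarithmic factors (Theorem 1). This removes the factor $\sqrt n$ from (1). The bound is tight up to those factors for $2\le\kappa\le n$ (Theorem 2).
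- For random release times and $4\le\kappa\le n$, we determine the additional worst-case shortfall up to a logarithmic factor (Theorems 3 and 4). For $M\ge n$, it grows as $\kappa^{1/2}$ when the release intervals are spread over a long horizon and as $\kappa^{3/4}$ when the horizon is short.
- We find, up to logarithmic factors in $M$, the best worst-case optimality gap that any method can reach from $M$ samples (Theorem 5).

Section 2 reviews related work. Sections 3 and 4 treat deterministic and random release times, and Section 5 derives the sample size requirements. Section 6 discusses implications and Section 7 concludes. The proofs are in the Appendix.

**Notations.** Bold letters denote vectors and matrices, and a tilde marks a random variable. The job set is $\mathcal N=\{1,\dots,n\}$. For a sequence $\boldsymbol X$, the subscript $[i]$ refers to the job in position $i$. The letter $c$ denotes a universal positive constant whose value may change from line to line.

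## 2. Literature review

### 2.1. Out-of-sample guarantees for robust models

Mohajerin Esfahani and Kuhn (2018) derive guarantees for Wasserstein distributionally robust optimization from the concentration results of Fournier and Guillin (2015). Long et al. (2023) and Li et al. (2024) take this route for robust satisficing, with rates of order $M^{-1/d}$ in dimension $d>2$. Li et al. (2026) study both frameworks under distribution shift.

Lee and Raginsky (2018), Gao (2023) and Azizian et al. (2023) obtain rates of order $M^{-1/2}$, with constants that depend on the complexity of the class of cost functions. They leave that complexity to be estimated in each application. Counting sequences gives $\ln n!$, which is the source of the factor $\sqrt{n\ln n}$ in (1).

### 2.2. Scheduling from samples

Kleywegt et al. (2002) bound the sample size for discrete stochastic programs through the logarithm of the number of solutions. Lindermayr and Megow (2022) use such a count to show that job permutations can be learned. Te Rietmole and Uetz (2023) study sequencing from one sample without release times. For problems with release times, Umang et al. (2014), Lu and Pei (2022) and Zhang and Chen (2024) develop robust models and solution methods. To the best of our knowledge, the dependence of the out-of-sample error on the fragility has not been determined for these problems.

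### 2.3. Related techniques

Lemma 1 splits a schedule into consecutive blocks. This device goes back to Zangwill (1969) and is used by Mak et al. (2015), Jiang et al. (2019) and Zhang and Chen (2024). We have not seen the discounted cost elsewhere. Our covering argument combines Maurey's sampling method (Pisier, 1981; Zhang, 2002) with the idea of applying one random sample to a whole separated family (Dudley, 1978). The lower bound in Theorem 5 uses Assouad's method (see Tsybakov, 2009).

## 3. Scheduling problem with deterministic release time and random processing time

Sections 3.1 and 3.2 allow random release times, so that Section 4 can reuse them. Section 3.3 gives the bounds for deterministic release times.

### 3.1. Model formulation

A scenario $\boldsymbol\xi=(\boldsymbol p,\boldsymbol r)$ lists the processing and release times. It lies in the box

$$\mathcal D=\prod_{j\in\mathcal N}[\underline p_j,\bar p_j]\times\prod_{j\in\mathcal N}[\underline r_j,\bar r_j]\subset\mathbb R_+^{2n},$$

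whose upper corner is $\bar{\boldsymbol\xi}=(\bar{\boldsymbol p},\bar{\boldsymbol r})$. We set

$$\Delta_j=\bar p_j-\underline p_j,\qquad \Delta=\sum_j\Delta_j,\qquad \delta=\max_j(\bar r_j-\underline r_j),\qquad H=\max_j\bar r_j-\min_j\underline r_j .$$

Thus $\delta\le H$, and deterministic release times correspond to $\delta=0$. The completion time in position $i$ and the total completion time are

$$C_i(\boldsymbol X,\boldsymbol\xi)=\max_{k\le i}\Big\{r_{[k]}+\sum_{l=k}^i p_{[l]}\Big\},\qquad Q(\boldsymbol X,\boldsymbol\xi)=\sum_{i=1}^nC_i(\boldsymbol X,\boldsymbol\xi). \tag{2}$$

The samples $\hat{\boldsymbol\xi}_1,\dots,\hat{\boldsymbol\xi}_M$ are drawn independently from an arbitrary distribution $\mathbb P^*$ on $\mathcal D$, and $\hat{\mathbb P}$ is their empirical distribution. The optimal expected costs under $\mathbb P^*$ and $\hat{\mathbb P}$ are $Z^*$ and $Z_0$. An expectation without a subscript is taken over the samples, unless stated otherwise.

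Let $W$ be the type-1 Wasserstein distance for the $\ell_1$ norm. We call $(\boldsymbol X,\tau,\kappa)$ *feasible* if

$$\mathbb E_{\mathbb P}[Q(\boldsymbol X,\tilde{\boldsymbol\xi})]-\tau\le\kappa\,W(\mathbb P,\hat{\mathbb P})\qquad\text{for all distributions }\mathbb P\text{ on }\mathcal D. \tag{3}$$

Given $\tau$, the models (RSD) and (RSR) of Zhang and Chen (2024) minimize $\kappa$ subject to (3), for deterministic and random release times respectively. Their linear decision rule models are restrictions of these, so they also return feasible triples.

Condition (3) is equivalent to

$$\mathbb E_{\hat{\mathbb P}}[Q_\kappa(\boldsymbol X,\tilde{\boldsymbol\xi})]\le\tau,\qquad\text{where}\quad Q_\kappa(\boldsymbol X,\boldsymbol\xi)=\max_{\boldsymbol\xi'\in\mathcal D}\big\{Q(\boldsymbol X,\boldsymbol\xi')-\kappa\|\boldsymbol\xi'-\boldsymbol\xi\|_1\big\}. \tag{4}$$

One direction moves each sample to its maximizer, and the other integrates the definition of $Q_\kappa$ over a coupling.

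Feasibility is preserved when $\kappa$ increases. Also, $Q$ is $n$-Lipschitz, so $Q_\kappa=Q$ for $\kappa\ge n$. We therefore state upper bounds for $1\le\kappa\le n$. For a failure probability $\eta\in(0,1)$, we write

$$L=\ln\frac{en}{\kappa},\qquad \Lambda=\ln\frac{eMn}{\kappa\eta}.$$

### 3.2. A discounted cost

The maximization in (4) couples all positions, which makes $Q_\kappa$ hard to analyze directly. We replace it by a sum of $n$ simpler terms.

Let $\phi_t=\min\{1,\kappa/t\}$. Given $\boldsymbol X$, $\boldsymbol\xi$ and a position $i$, define the scenario $\boldsymbol\xi^i$ on the positions $l\le i$ by

$$p^i_{[l]}=\bar p_{[l]}-\phi_{i-l+1}\,(\bar p_{[l]}-p_{[l]}),\qquad r^i_{[l]}=\bar r_{[l]}-\phi_{i-l+1}\,(\bar r_{[l]}-r_{[l]}).$$

Seen from position $i$, the last $\lfloor\kappa\rfloor$ jobs keep their data, and earlier jobs move toward their upper bounds. The *discounted cost* is

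$$G_\kappa(\boldsymbol X,\boldsymbol\xi)=\sum_{i=1}^nC_i(\boldsymbol X,\boldsymbol\xi^i).$$

**Lemma 1.** *For every sequence $\boldsymbol X$, every $\boldsymbol\xi\in\mathcal D$ and every $\kappa\in[1,n]$,*

$$Q(\boldsymbol X,\boldsymbol\xi)\le G_\kappa(\boldsymbol X,\boldsymbol\xi)\le Q_\kappa(\boldsymbol X,\boldsymbol\xi).$$

*Moreover, $G_\kappa(\boldsymbol X,\cdot)$ is $\kappa L$-Lipschitz in the $\ell_1$ norm.*

The second inequality is the important one. Each position in $G_\kappa$ uses its own scenario, yet a single scenario in (4) achieves at least their total after paying its penalty.

### 3.3. Bounds on the shortfall

**Theorem 1.** *Suppose that the release times are deterministic. With probability at least $1-\eta$, every feasible $(\boldsymbol X,\tau,\kappa)$ with $1\le\kappa\le n$ satisfies*

$$\mathbb E_{\mathbb P^*}[Q(\boldsymbol X,\tilde{\boldsymbol\xi})]-\tau\ \le\ c\,L\Lambda^{3/2}\,\frac{\kappa\Delta}{\sqrt M}.$$

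The statement holds for all feasible triples at once, so the target may be tuned on the same data. The values of the release times do not enter the bound. The next result shows that only the logarithmic factors can be improved.

**Theorem 2.** *Let $2\le\kappa\le n$, $\Delta>0$ and $M\ge1$. There is an instance with deterministic release times and independent processing times of total width $\Delta$ with the following properties. Model (RSD) with target $\tau=Z_0$ always has optimal fragility at most $\kappa$, and*

$$Z^*-\mathbb E[\tau]\ \ge\ \frac{\kappa\Delta}{64\sqrt M}.$$

Every sequence has true cost at least $Z^*$. The bound therefore applies to the expected shortfall of whichever sequence the model returns.

## 4. Scheduling problem with random release and processing time

The effect of random release times is described by

$$\gamma=\max\Big\{\kappa,\sqrt{n\kappa\delta/H}\Big\},\qquad A=\frac{n\kappa\delta}{\gamma}=\min\Big\{n\delta,\sqrt{n\kappa\delta H}\Big\}.$$

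If $\delta=0$, we set $\gamma=\kappa$ and $A=0$. As we show below, $A$ is the order of the largest shortfall that release times can cause. The quantity $\gamma$ is roughly the number of samples at which this shortfall starts to decrease.

### 4.1. Upper bound for model (RSR)

Fix $\kappa\in[1,n]$. For a sequence $\boldsymbol X$ and a position $i$, let

$$f_{\boldsymbol X,i}(\boldsymbol\xi)=C_i(\boldsymbol X,\bar{\boldsymbol\xi})-C_i(\boldsymbol X,\boldsymbol\xi^i).$$

We measure its sensitivity to processing times and to release times by

$$\theta_i(\boldsymbol X)=\sum_{l\le i}\phi_{i-l+1}\Delta_{[l]},\qquad a_i(\boldsymbol X)=\max_{(\boldsymbol p,\boldsymbol r)\in\mathcal D}\big\{f_{\boldsymbol X,i}(\boldsymbol p,\boldsymbol r)-f_{\boldsymbol X,i}(\boldsymbol p,\bar{\boldsymbol r})\big\}.$$

A single position can be very sensitive, but the total over a sequence is limited.

**Lemma 2.** *For every $\boldsymbol X$ and $i$, we have $\theta_i(\boldsymbol X)\le\Delta$, $a_i(\boldsymbol X)\le\delta$ and $0\le f_{\boldsymbol X,i}\le\theta_i(\boldsymbol X)+a_i(\boldsymbol X)$. Moreover,*

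$$\sum_{i=1}^n\theta_i(\boldsymbol X)\le\kappa L\Delta,\qquad \sum_{i=1}^na_i(\boldsymbol X)\le3A.$$

Next, we bound the sampling error of all terms with given sensitivities.

**Proposition 1.** *Fix $\kappa\in[1,n]$, $\theta\in[\kappa\Delta/n,\Delta]$ and $a\in[\kappa\delta/n,\delta]$. With probability at least $1-\eta$, all pairs $(\boldsymbol X,i)$ with $\theta_i(\boldsymbol X)\le\theta$ and $a_i(\boldsymbol X)\le a$ satisfy*

$$\mathbb E_{\hat{\mathbb P}}[f_{\boldsymbol X,i}]-\mathbb E_{\mathbb P^*}[f_{\boldsymbol X,i}]\le\frac{c}{\sqrt M}\Big(\Lambda^{3/2}\theta+\sqrt{\Lambda\kappa\delta a}\Big).$$

Summing over the positions gives the main result. It also covers a later shift of the distribution away from $\mathbb P^*$.

**Theorem 3.** *With probability at least $1-\eta$, every feasible $(\boldsymbol X,\tau,\kappa)$ with $1\le\kappa\le n$ and every distribution $\mathbb P$ on $\mathcal D$ satisfy*

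$$\mathbb E_{\mathbb P}[Q(\boldsymbol X,\tilde{\boldsymbol\xi})]-\tau\ \le\ c\,L\Lambda^{3/2}\frac{\kappa\Delta}{\sqrt M}+c\,A\min\Big\{1,\sqrt{\frac{\Lambda\gamma}{M}}\Big\}+2\kappa L\,W(\mathbb P,\mathbb P^*). \tag{5}$$

Taking $\mathbb P=\mathbb P^*$ bounds the shortfall. Theorem 1 is the case $\mathbb P=\mathbb P^*$ and $\delta=0$.

### 4.2. Lower bound for model (RSR)

**Theorem 4.** *Let $4\le\kappa\le n$, $0<\delta\le H$ and $M\ge1$. There is an instance with zero processing times and release intervals of width at most $\delta$ inside $[0,H]$, together with a target $\tau\ge Z_0$ computed from the samples, with the following properties. Model (RSR) always has optimal fragility at most $\kappa$, and*

$$Z^*-\mathbb E[\tau]\ \ge\ \frac{A}{384}\min\Big\{1,\sqrt{\frac{\gamma}{M}}\Big\}.$$

The release times of different jobs are dependent in this instance.

For fixed $\kappa$, integrating over $\eta$ turns (5) into a bound in expectation, with $\Lambda$ replaced by $\ln(eMn/\kappa)$. The instance in Theorem 2 can be chosen with all release times zero, so it is admissible for all $\delta$ and $H$. Hence, for $4\le\kappa\le n$, the worst expected shortfall over instances with parameters at most $\Delta$, $\delta$ and $H$ is

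$$\frac{\kappa\Delta}{\sqrt M}+A\min\Big\{1,\sqrt{\frac\gamma M}\Big\}$$

up to logarithmic factors. For $M\ge\gamma$, and in particular for $M\ge n$, the second term equals

$$\frac{n\delta\sqrt\kappa}{\sqrt M}\quad\text{if }H\ge\frac{n\delta}{\kappa},\qquad\qquad \frac{(n\kappa\delta)^{3/4}H^{1/4}}{\sqrt M}\quad\text{if }H\le\frac{n\delta}{\kappa}.$$

In the second regime, one late job can delay far more than $\kappa$ successors. The fragility is still small, because a release time must move a long way before it delays them at all.

## 5. Sample size requirements

A *method* maps the samples to a sequence $\hat{\boldsymbol X}$, possibly at random. Its *optimality gap* is the expected value of $\mathbb E_{\mathbb P^*}[Q(\hat{\boldsymbol X},\tilde{\boldsymbol\xi})]-Z^*$.

**Theorem 5.** *(i) Suppose that a method returns a sequence whose empirical cost is at most $\tau$, where $\tau$ may depend on the samples. Its optimality gap is at most*

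$$\mathbb E[\tau-Z_0]+c\,n\Delta\frac{\ln^{3/2}(eM)}{\sqrt M}+c\,n\delta\min\Big\{1,\sqrt{\frac{n\ln(eM)}{M}}\Big\}.$$

*(ii) Let $n$ be even. On the box with $\boldsymbol r=\boldsymbol 0$ and $\boldsymbol p\in[0,\Delta/n]^n$, every method has an optimality gap of at least $n\Delta/(128\sqrt M)$ for some $\mathbb P^*$. On the box with $\boldsymbol p=\boldsymbol 0$ and $\boldsymbol r\in[0,\delta]^n$, every method has an optimality gap of at least $(n\delta/64)\min\{1,\sqrt{n/M}\}$ for some $\mathbb P^*$.*

Part (i) covers the satisficing models and, with $\tau=Z_0$, the empirical models. With deterministic release times and $\varepsilon\le1/2$, the empirical model reaches a gap of $\varepsilon n\Delta$ from $O(\varepsilon^{-2}\ln^3(1/\varepsilon))$ samples, for every $n$. With random release times and $\varepsilon<1/64$, guaranteeing a gap of $\varepsilon n\delta$ requires at least $n/(64\varepsilon)^2$ samples.

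The first of these is a relative guarantee when the jobs are of comparable size. Suppose that all mean processing times are at least $\mu$ and that $\Delta_j\le\nu\mu$ for all $j$. Then $Z^*\ge\mu n^2/2$, so $n\Delta\le2\nu Z^*$.

## 6. Theoretical and managerial implications

On the theoretical side, Lemma 1 shows that the fragility acts as a memory length. For statistical purposes, a completion time depends mainly on the data of the last $\kappa$ jobs, even when busy periods are much longer.

The results also have practical implications.

- With deterministic release times and jobs of comparable size, more jobs do not call for more samples. This is consistent with the stable performance that Zhang and Chen (2024) observe as $n$ grows with $M$ fixed.
- With random release times, the worst-case shortfall does not change in order until there are about $\gamma$ samples. Accepting a higher target can lower $\kappa$, and with it this threshold.
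- The standard error of the cost can greatly understate the optimism of $Z_0$. In the instance of Theorem 2 with $\kappa=n$ even, the cost of each fixed sequence has standard deviation at most $\sqrt n\,\Delta/2$. On average, $Z_0$ then lies at least $\sqrt n/32$ standard errors below $Z^*$.

## 7. Conclusion

We have determined, up to logarithmic factors, how far a satisficing sequence with fragility $4\le\kappa\le n$ can miss its target under i.i.d. sampling from a box. The constants in the upper bounds are not optimized. The results therefore describe scaling and do not give numerical certificates for very small samples.

It remains open which logarithmic factors are necessary. It would also be useful to replace the interval widths by standard deviations, and to find an analogue of Lemma 1 for flow shops.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Each $C_i$ is nondecreasing in the scenario, and $\phi_t$ is nonincreasing in $t$. For $i'\le i$, we thus have $\boldsymbol\xi\le\boldsymbol\xi^{i'}\le\boldsymbol\xi^i$ on the positions up to $i'$. In particular, $Q\le G_\kappa$.

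For the second inequality, we split the positions into blocks, starting from the end. Let $i=n$, and let $k$ attain the maximum in (2) for $C_i(\boldsymbol X,\boldsymbol\xi^i)$. Declare $\{k,\dots,i\}$ a block, and repeat with $k-1$ in place of $i$ until no position is left.

Consider a block $\{k,\dots,i\}$ and a position $i'$ in it. For the indices up to $i'$, the terms in the maxima for $C_{i'}(\boldsymbol X,\boldsymbol\xi^i)$ and $C_i(\boldsymbol X,\boldsymbol\xi^i)$ differ by a common constant. So $k$ also attains the maximum for $C_{i'}(\boldsymbol X,\boldsymbol\xi^i)$. It follows that

$$\sum_{i'=k}^iC_{i'}(\boldsymbol X,\boldsymbol\xi^{i'})\le\sum_{i'=k}^iC_{i'}(\boldsymbol X,\boldsymbol\xi^{i})=(i-k+1)\,r^i_{[k]}+\sum_{l=k}^i(i-l+1)\,p^i_{[l]}. \tag{6}$$

Each term on the right has the form $t(\bar v-\phi_t(\bar v-v))$, where $v$ is a coordinate of $\boldsymbol\xi$ and $\bar v$ is its upper bound. Put $v'=\bar v$ if $t>\kappa$, and $v'=v$ otherwise. Since $t\phi_t=\min\{t,\kappa\}$,

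$$t\big(\bar v-\phi_t(\bar v-v)\big)=tv'-\kappa|v'-v|.$$

Each coordinate occurs in (6) for at most one block. Let $\boldsymbol\xi'\in\mathcal D$ take the values $v'$ on these coordinates and agree with $\boldsymbol\xi$ elsewhere. Summing (6) over the blocks gives

$$G_\kappa(\boldsymbol X,\boldsymbol\xi)\le\sum_{\{k,\dots,i\}}\ \sum_{i'=k}^i\Big(r'_{[k]}+\sum_{l=k}^{i'}p'_{[l]}\Big)-\kappa\|\boldsymbol\xi'-\boldsymbol\xi\|_1 .$$

By (2), the expression in parentheses is at most $C_{i'}(\boldsymbol X,\boldsymbol\xi')$. The right side is therefore at most $Q(\boldsymbol X,\boldsymbol\xi')-\kappa\|\boldsymbol\xi'-\boldsymbol\xi\|_1\le Q_\kappa(\boldsymbol X,\boldsymbol\xi)$.

Finally, a unit change in a coordinate of the job in position $l$ changes $C_i(\boldsymbol X,\boldsymbol\xi^i)$ by at most $\phi_{i-l+1}$ for $i\ge l$, and not at all for $i<l$. The Lipschitz bound follows from

$$\sum_{t=1}^n\phi_t\le\int_0^n\min\{1,\kappa/t\}\,dt=\kappa L. \tag{7}$$

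∎

### A.2. Proof of Lemma 2

Fix $\boldsymbol X$ and $i$. Write $\boldsymbol z=\bar{\boldsymbol p}-\boldsymbol p$ and $\boldsymbol y=\bar{\boldsymbol r}-\boldsymbol r$. Let $w_{[l]}=\phi_{i-l+1}$ for $l\le i$, and $w_{[l]}=0$ for $l>i$. By (2),

$$f_{\boldsymbol X,i}(\boldsymbol\xi)=\min_{k\le i}\big\{s_k+w_{[k]}y_{[k]}+T_k(\boldsymbol\xi)\big\},\qquad T_k(\boldsymbol\xi)=\sum_{l=k}^iw_{[l]}z_{[l]}. \tag{8}$$

Here $s_k=C_i(\boldsymbol X,\bar{\boldsymbol\xi})-\bar r_{[k]}-\sum_{l=k}^i\bar p_{[l]}$ is nonnegative and vanishes for some $k$. Hence $0\le f_{\boldsymbol X,i}(\boldsymbol p,\bar{\boldsymbol r})\le\theta_i\le\Delta$ and

$$0\le f_{\boldsymbol X,i}(\boldsymbol p,\boldsymbol r)-f_{\boldsymbol X,i}(\boldsymbol p,\bar{\boldsymbol r})\le a_i\le\delta. \tag{9}$$

This proves the first assertions and gives $\sum_ia_i\le n\delta$. The bound on $\sum_i\theta_i$ follows from (7).

It remains to show $\sum_ia_i\le3\sqrt{n\kappa\delta H}$ when $\delta>0$. Let $R_i=\max_{k\le i}\bar r_{[k]}$, and fix an integer $d$ with $1\le d\le i$. Let $k$ attain the minimum in (8) at $(\boldsymbol p,\bar{\boldsymbol r})$. Equivalently, $k$ maximizes $\bar r_{[k]}+\sum_{l=k}^ip^i_{[l]}$.

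If $k\le i-d+1$, put $k'=k$. Otherwise, choose $k'\le i-d+1$ with $\bar r_{[k']}=R_{i-d+1}$. Processing times are nonnegative, so replacing $k$ by $k'$ lowers the maximized expression by at most $R_i-R_{i-d+1}$. Also, $w_{[k']}\le\kappa/d$. Using the index $k'$ in (8) at $(\boldsymbol p,\boldsymbol r)$ gives

$$a_i\le R_i-R_{i-d+1}+\kappa\delta/d\qquad(i\ge d).$$

For $i<d$, we use $a_i\le\delta\le H$. The increments of $R$ total at most $H$, and each is counted at most $d-1$ times in the sum over $i$. Therefore

$$\sum_ia_i\le2(d-1)H+n\kappa\delta/d.$$

The choice $d=\lceil\sqrt{n\kappa\delta/H}\,\rceil$ completes the proof. ∎

### A.3. Proof of Proposition 1

We use two standard facts about a finite class $\mathcal F$ of functions with values in $[0,\beta]$. Let $S=\max_{f\in\mathcal F}(\mathbb E_{\hat{\mathbb P}}f-\mathbb E_{\mathbb P^*}f)$, and let $\|f\|=(\mathbb E_{\hat{\mathbb P}}f^2)^{1/2}$.

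- **Chaining** (Dudley, 1967; truncated form in Srebro et al., 2010). Suppose that for all samples and all $\varepsilon\in[\varepsilon_0,\beta]$, the class is covered by $N(\varepsilon)$ balls of radius $\varepsilon$ in this norm. Then $\mathbb E S\le c\,\varepsilon_0+cM^{-1/2}\int_{\varepsilon_0}^{\beta}\sqrt{\ln N(\varepsilon)}\,d\varepsilon$, where the integral is zero if $\varepsilon_0\ge\beta$.
- **Bounded differences** (see Boucheron et al., 2013). With probability at least $1-\eta$, we have $S\le\mathbb ES+\beta\sqrt{\ln(1/\eta)/(2M)}$.

Let $\mathcal F$ be the class in the proposition and let $\beta=\theta+a$. We may assume $\beta>0$. Fix the samples and $\varepsilon\in[\beta/\sqrt M,\beta]$. Put

$$K=\lfloor4(\theta^2/\varepsilon^2+1)\rfloor,\qquad D=\begin{cases}\kappa\delta/\varepsilon&\text{if }\varepsilon<a,\\0&\text{otherwise.}\end{cases}$$

We claim that one can take

$$\ln N(20\varepsilon)\le c\,\Lambda\,(K+D). \tag{10}$$

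To prove this, we approximate each $f\in\mathcal F$, written as in (8), and count the approximations.

*Step 1: release times.* We replace each term $w_jy_j$ by $v_jy_j$. If $\varepsilon\ge a$, let $v_j=0$ for all $j$. Otherwise, let $v_j$ be $w_j$ rounded down to a multiple of $\varepsilon/\delta$. The function decreases by at most $\varepsilon$ everywhere, by (9) in the first case and term by term in the second. The set $J=\{j:v_j>0\}$ has at most $D$ elements, because $\phi_t\ge\varepsilon/\delta$ requires $t\le\kappa\delta/\varepsilon$.

*Step 2: constants.* The new function is at most $\beta$, and all its summands are nonnegative. So the indices $k$ with $s_k>\beta$ can be deleted without changing it. For the remaining indices, round $s_k$ down to a multiple $s'_k$ of $\varepsilon$. This adds an error of at most $\varepsilon$.

*Step 3: processing times.* If $\Delta=0$, set $I=0$ and $\hat T_k=T_k=0$. Otherwise, make $I=\lceil\Delta\theta/\varepsilon^2\rceil$ independent draws $(j_u,U_u)$. Here $j_u=j$ with probability $\Delta_j/\Delta$, and $U_u$ is uniform on $[0,1]$ and independent of $j_u$. The same draws are used for every $f\in\mathcal F$. Probabilities and expectations in Steps 3 and 4 refer to these draws.

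We say that $f$ *keeps* draw $u$ if $U_u<w_{j_u}$. This has probability $\theta_i(\boldsymbol X)/\Delta\le\theta/\Delta$, so the expected number of kept draws is at most $\theta^2/\varepsilon^2+1$. Define

$$Y_u(\boldsymbol\xi)=\frac\Delta I\cdot\frac{z_{j_u}}{\Delta_{j_u}}\,\mathbf 1\{f\text{ keeps }u\},\qquad \hat T_k(\boldsymbol\xi)=\sum_{u:\ j_u\text{ has position}\ \ge k}Y_u(\boldsymbol\xi).$$

Then $\mathbb E\hat T_k(\boldsymbol\xi)=T_k(\boldsymbol\xi)$ and $0\le Y_u\le\Delta/I$.

Fix $\boldsymbol\xi$ and symmetrize with independent random signs, which costs a factor 4 in the second moment. Given the draws, the signed sums for the different $k$ are partial sums of one list, sorted by decreasing position. Doob's $L^2$ maximal inequality costs another factor 4. Hence

$$\mathbb E\max_k|\hat T_k(\boldsymbol\xi)-T_k(\boldsymbol\xi)|^2\le16\sum_u\mathbb E\,Y_u(\boldsymbol\xi)^2\le\frac{16\Delta\theta}{I}\le16\varepsilon^2.$$

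Let $\hat f=\min_k\{s'_k+v_{[k]}y_{[k]}+\hat T_k\}$, with the minimum over the remaining indices. Average the last inequality over the $M$ samples and apply Markov's inequality. With probability at least $3/4$, we get $\|f-\hat f\|\le2\varepsilon+8\varepsilon$. Also with probability at least $3/4$, the function $f$ keeps at most $K$ draws. We call $f$ *good* if both events occur, which has probability at least $1/2$.

*Step 4: counting.* Take a maximal subset of $\mathcal F$ with pairwise distances greater than $20\varepsilon$. It covers $\mathcal F$ at radius $20\varepsilon$. Some outcome of the draws makes at least half of its members good. Fix this outcome. The good members have distinct approximations $\hat f$, and each approximation is determined by the following data.

1. The list of kept draws, sorted by decreasing position. There are at most $(I+1)^K$ such lists. Each $\hat T_k$ is the sum over the first $q_k$ entries, for some $q_k\in\{0,\dots,K\}$.
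2. For each $q\in\{0,\dots,K\}$, the least $s'_k$ over the remaining indices with $q_k=q$ and $[k]\notin J$, or $\infty$ if there is none. There are at most $(\beta/\varepsilon+2)^{K+1}$ choices.
3. The set of jobs $[k]\in J$ whose index remains, and the triple $(v_{[k]},s'_k,q_k)$ for each of them.

Item 3 is empty if $D=0$. Otherwise $D\ge\kappa$, since $\varepsilon<a\le\delta$. The number of sets of at most $D$ jobs is then at most $(en/\kappa)^D$. Each triple has at most $(\delta/\varepsilon+1)(\beta/\varepsilon+1)(K+1)$ values.

The ranges of $\theta$, $a$ and $\varepsilon$ give

$$\beta/\varepsilon\le\sqrt M,\qquad K\le4(M+1),\qquad I\le Mn/\kappa+1,\qquad \delta/\varepsilon\le\sqrt M\,n/\kappa.$$

Taking the logarithm of the total count proves (10).

*Step 5: conclusion.* Chaining with $\varepsilon_0=20\beta/\sqrt M$ gives

$$\mathbb ES\le\frac{c}{\sqrt M}\bigg(\beta+\sqrt\Lambda\int_{\beta/\sqrt M}^{\beta}\Big(\frac\theta\varepsilon+1\Big)d\varepsilon+\sqrt\Lambda\int_0^a\sqrt{\frac{\kappa\delta}{\varepsilon}}\,d\varepsilon\bigg).$$

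The two integrals are at most $\theta\Lambda+\beta$ and $2\sqrt{\kappa\delta a}$. The bounded differences inequality adds at most $\beta\sqrt{\Lambda/M}$. Since $a\le\kappa\delta$, we have $\beta\le\theta+\sqrt{\kappa\delta a}$, and the proposition follows. ∎

### A.4. Proof of Theorems 1 and 3

First consider the values $\kappa=n2^{-u}\ge1$ with $u=0,1,\dots$. For each of them, apply Proposition 1 to all pairs

$$\theta\in\{\Delta,\Delta/2,\dots,\Delta2^{-u}\},\qquad a\in\{\delta,\delta/2,\dots,\delta2^{-u}\}.$$

Apply it also, for the same values of $\theta$, to the instance whose release times are fixed at $\bar{\boldsymbol r}$. This makes at most $2(u+1)^2$ applications for each $u$. Give each of them the failure probability $\eta/(4(u+1)^4)$, so that the total is less than $\eta$. Since $\Lambda\ge1+u\ln2$, this changes $\Lambda$ by at most a constant factor. Assume that no application fails.

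Fix such a $\kappa$ and any $\boldsymbol X$. By the definition of $f_{\boldsymbol X,i}$,

$$\mathcal E:=\mathbb E_{\mathbb P^*}[G_\kappa]-\mathbb E_{\hat{\mathbb P}}[G_\kappa]=\sum_{i=1}^n\big(\mathbb E_{\hat{\mathbb P}}[f_{\boldsymbol X,i}]-\mathbb E_{\mathbb P^*}[f_{\boldsymbol X,i}]\big).$$

Round $\theta_i(\boldsymbol X)$ and $a_i(\boldsymbol X)$ up to grid values $\theta_i'\le2\theta_i+\kappa\Delta/n$ and $a_i'\le2a_i+\kappa\delta/n$. By Lemma 2 and $\kappa\delta\le A$, we have $\sum_i\theta_i'\le3\kappa L\Delta$ and $\sum_ia_i'\le7A$. The Cauchy–Schwarz inequality gives

$$\sum_i\sqrt{\kappa\delta a_i'}\le\sqrt{7n\kappa\delta A}=A\sqrt{7\gamma}.$$

Hence

$$\mathcal E\le cL\Lambda^{3/2}\frac{\kappa\Delta}{\sqrt M}+cA\sqrt{\frac{\Lambda\gamma}{M}}.$$

Alternatively, replace $f_{\boldsymbol X,i}(\boldsymbol p,\boldsymbol r)$ by $f_{\boldsymbol X,i}(\boldsymbol p,\bar{\boldsymbol r})$. By (9), this changes the $i$th term of $\mathcal E$ by at most $a_i$. The bounds for the instance with fixed release times then give

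$$\mathcal E\le cL\Lambda^{3/2}\frac{\kappa\Delta}{\sqrt M}+3A.$$

If $(\boldsymbol X,\tau,\kappa)$ is feasible, Lemma 1 and (4) give $\mathbb E_{\hat{\mathbb P}}[G_\kappa]\le\tau$. For any $\mathbb P$, Lemma 1 then yields

$$\mathbb E_{\mathbb P}[Q]\le\mathbb E_{\mathbb P}[G_\kappa]\le\mathbb E_{\mathbb P^*}[G_\kappa]+\kappa L\,W(\mathbb P,\mathbb P^*)\le\tau+\mathcal E+\kappa L\,W(\mathbb P,\mathbb P^*).$$

Finally, round a general $\kappa\in[1,n]$ up to the next value $n2^{-u}$. This preserves feasibility, does not increase $L$ or $\Lambda$, and at most doubles $\kappa$, $\gamma$ and $A$. This proves (5), and with it Theorem 1. ∎

### A.5. Proof of Theorems 2 and 4

Both instances contain $B$ groups of $g$ jobs, where $g$ is even. The other jobs are deterministic. A sequence is *regular* if it processes the deterministic jobs first, in order of release time, and then the groups $1,\dots,B$ one after another. In a regular sequence, let $\rho_j\in\{1,\dots,g\}$ be the rank of job $j$ within its group, counted from the end.

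We will define variables $x_j\in\{0,h\}$ with equal means and verify three properties.

- (a) For regular $\boldsymbol X$ and $\boldsymbol\xi$ in the support of $\mathbb P^*$, we have $Q_\kappa=Q=\text{constant}+\sum_j\rho_jx_j$. The constant is the same for all regular sequences.
- (b) Every regular sequence has expected cost $Z^*$.
- (c) For two jobs of one group, $x_j-x_{j'}$ takes each of the values $h$ and $-h$ with probability $q/2$.

Let $\tau$ be the least empirical cost of a regular sequence. By (a) and (4), the optimal fragility at this target is at most $\kappa$.

To bound $\tau$, split each group into $g/2$ fixed pairs. Give the $t$th pair the ranks $t$ and $t+g/2$, with the larger rank going to the job with the smaller sample mean $\hat x$. The pair contributes

$$(t+g/4)(\hat x_j+\hat x_{j'})-(g/4)\,|\hat x_j-\hat x_{j'}|$$

to the empirical cost. By (b), the first terms and the constant together have expectation $Z^*$.

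By (c), the variable $V=M(\hat x_j-\hat x_{j'})/h$ satisfies $\mathbb EV^2=Mq$ and $\mathbb EV^4\le Mq+3(Mq)^2$. Hölder's inequality gives

$$\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac12\min\{Mq,\sqrt{Mq}\}.$$

There are $Bg/2$ pairs, so

$$Z^*-\mathbb E[\tau]\ge\frac{Bg^2h}{16}\min\Big\{q,\sqrt{\frac qM}\Big\}. \tag{11}$$

**The instance for Theorem 2.** Let $g$ be the largest even integer not exceeding $\kappa$, so that $g\ge\kappa/2$. Choose any $B\in\{1,\dots,\lfloor n/g\rfloor\}$, and let $h=\Delta/(Bg)$. The deterministic jobs have $p_j=r_j=0$. The jobs of group $b$ are released at $(b-1)gh$ and have the processing time interval $[0,h]$. Their processing times $x_j=p_j$ are independent and uniform on $\{0,h\}$. Thus (c) holds with $q=1/2$. For $B=1$, all release times are zero.

In a regular sequence, each group finishes by the release time of the next. So $Q$ is affine on the whole box, with coefficients $\rho_j\le\kappa$, and (a) follows.

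In any sequence, a job completes no earlier than its release time plus the processing times of itself and its predecessors in its group. The regular sequence with the same orders within the groups attains all these bounds. This proves (b) and also $\tau=Z_0$. The right side of (11) is at least $g\Delta/(32\sqrt M)\ge\kappa\Delta/(64\sqrt M)$.

**The instance for Theorem 4.** Note that $4\le\kappa\le\gamma\le\sqrt{n\kappa}\le n$. Let $g$ be the largest even integer not exceeding $\gamma/2$, and set

$$B=\Big\lfloor\frac n{2g}\Big\rfloor,\qquad\lambda=\frac{\kappa\delta}{\gamma^2},\qquad h=\lambda g,\qquad\omega=\min\Big\{\delta,\frac{\lambda n}2\Big\}.$$

Then $g\ge\gamma/4$, $n/4\le Bg\le n/2$ and $\lambda n\le H$. Moreover,

$$h\le\omega,\qquad gh\le\kappa\omega. \tag{12}$$

The first inequality follows from $\lambda\gamma\le\delta$ and $g\le n/2$. The second follows from $gh\le\lambda\gamma^2/4$, together with $\lambda\gamma^2=\kappa\delta$ and $\gamma^2\le n\kappa$.

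All processing times are zero. The $n_0=n-Bg$ deterministic jobs have release times $\lambda,2\lambda,\dots,n_0\lambda$. Let $u_b=n_0\lambda+bh$. The jobs of group $b$ have the release interval $[u_b-\omega,u_b]\subset[0,H]$.

In each group, one uniformly chosen job is *late* and is released at $u_b$. The others are released at $u_b-\omega$. The groups are independent. Let $x_j=h$ if $j$ is late, and $x_j=0$ otherwise. Then (c) holds with $q=2/g$.

To verify (a), note that each completion time is the largest release time so far, and that $u_b-\omega\le u_{b-1}$. In a regular sequence, the completion times in group $b$ thus equal $u_{b-1}$ before the late job and $u_b$ from that job on. This gives the affine form.

We next show that no change of scenario pays for its penalty. Lowering release times cannot increase $Q$, and late jobs cannot be raised. Suppose that each other job $j$ of group $b$ is raised by $t_j\in[0,\omega]$. Later groups are unaffected, since their completion times are already at least $u_b$. Each of the $g$ completion times in group $b$ increases by at most

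$$\max_j\,\max\{0,\ h-\omega+t_j\}\le\frac h\omega\sum_jt_j,$$

where we used $h\le\omega$. By (12), the total increase is at most $\kappa\sum_jt_j$. Summing over the groups gives $Q_\kappa=Q$.

To verify (b), regard each deterministic job as a group of size one whose job is always late. Assign to each group a *height* equal to $\lambda$ times its size. The release time of a late job is the total height of its own group and all earlier groups in the regular order.

In any sequence, $C_i$ is therefore at least the total height of the groups whose late job is in a position up to $i$. The expectation of this total is $\lambda i$, because each job contributes its group's height with probability one over the group's size. Regular sequences attain the bound for every $i$, which proves (b).

Finally, $n\lambda\gamma=A$. The right side of (11) equals

$$\frac{Bg\cdot\lambda g}{8}\min\Big\{1,\sqrt{\frac g{2M}}\Big\}\ \ge\ \frac{A}{128}\min\Big\{1,\sqrt{\frac\gamma{8M}}\Big\}\ \ge\ \frac A{384}\min\Big\{1,\sqrt{\frac\gamma M}\Big\}.$$

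∎

### A.6. Proof of Theorem 5

(i) For $\kappa=n$ we have $Q_\kappa=Q$, $L=1$, $\gamma=n$ and $A=n\delta$. The triple $(\hat{\boldsymbol X},\tau,n)$ is thus feasible. Apply (5) with $\mathbb P=\mathbb P^*$ and integrate over $\eta\in(0,1)$, using $\int_0^1\ln^s(eM/\eta)\,d\eta\le c\ln^s(eM)$ for $s\in\{1/2,3/2\}$. This bounds the expected shortfall by the last two terms in the statement. The claim follows from $\mathbb E[Z_0]\le Z^*$.

(ii) Split the jobs into $n/2$ pairs, and choose independent uniform signs $\sigma_1,\dots,\sigma_{n/2}$. In a scenario, the two jobs of pair $t$ are *marked* with probabilities $q(1+\varepsilon\sigma_t)$ and $q(1-\varepsilon\sigma_t)$, where $\varepsilon=\frac18\min\{1,(Mq)^{-1/2}\}$.

- On the first box, $q=1/2$. Exactly one job of each pair is marked, independently across pairs. Marked jobs have processing time $h=\Delta/n$.
- On the second box, $q=1/n$. Exactly one job overall is marked, and it has release time $h=\delta$.

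All other times are zero. In both cases, $Q=h\sum_{j\text{ marked}}\rho_j$, where $\rho_j$ is now the rank from the end of the whole sequence.

Let $d_t$ be the rank of the first job of pair $t$ minus that of the second. The expected cost is a constant plus $qh\varepsilon\sum_t\sigma_td_t$. The minimum of $\sum_t\sigma_td_t$ over all sequences is $-n^2/4$.

Flipping one sign changes the law of a scenario by the Kullback–Leibler divergence

$$2q\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le8q\varepsilon^2.$$

By Pinsker's inequality, the two laws of the $M$ samples have total variation distance at most $2\varepsilon\sqrt{Mq}\le1/4$. Since $|d_t|\le n$, the mean of $\sigma_td_t$ over the signs and the samples is at least $-n/4$ for every method.

Averaged over the signs, the optimality gap is therefore at least

$$qh\varepsilon\Big(\frac{n^2}4-\frac{n^2}8\Big)=\frac{qhn^2}{64}\min\Big\{1,\frac1{\sqrt{Mq}}\Big\}.$$

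Some choice of signs attains this average. Substituting $q$ and $h$ gives both bounds. ∎
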